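\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\noindent
{\LARGE\bf A Sharp Worst-Case Resolution Limit for\\ Identifying Co-communities}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A co-community pairs a grouping of $X$-nodes with a grouping of $Y$-nodes in a bipartite network. This paper determines when all such pairings can be identified, in the worst case, in the two-valued degree-corrected Poisson co-blockmodel with groupings of comparable size and bounded, normalised degree parameters. Let there be $l$ $Y$-nodes, with mean degree of order $b\ge1$. The threshold is $\log_2l\sim\log_2k^{(Y)}\cdot\log_2(k^{(X)}/b)$, when the numbers of groupings $k^{(X)},k^{(Y)}$ and the ratio $k^{(X)}/b$ grow polynomially in one another, and each $Y$-grouping is paired with at most half of the $X$-groupings. For fixed $k^{(Y)}\ge4$ and the least favourable $k^{(X)}$, the threshold is instead $l^{1-1/t}$ edges, where $t=\lfloor\log_2k^{(Y)}\rfloor+1$. The lower bounds apply to every method. An exhaustive search attains them if the $X$-groupings are known or the $X$-nodes are sufficiently few; the ratio of the two connectivity values is assumed known only if $k^{(Y)}<8$.
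\end{abstract}

\section{Introduction}
Bipartite networks record interactions between two kinds of entity, such as products and their reviewers. They are commonly described by blockmodels, often with a correction for the degree of each node (Karrer and Newman 2011; Rohe et al.\ 2012). Much of the theory asks when the nodes can be assigned to their groupings. This is well understood when the degrees are large on both sides (Zhou and Amini 2020). If one side is much smaller than the other, its nodes can be grouped even when most nodes on the larger side have no edges (Florescu and Perkins 2016; Ndaoud et al.\ 2022), and exact recovery has recently been studied with degree correction (Qing 2026).

Bartlett (2015) draws attention to a further question: which grouping of $X$-nodes goes with which grouping of $Y$-nodes? In that model the connectivity takes two values, a block with the higher value is a `co-community', and a grouping may belong to many co-communities or to none. The set $C$ of co-communities is estimated by clustering both sides and testing each block, and the recommended numbers of groupings grow as the fourth root of the number of edges. We ask how far any method for this task can go. For $l$ $Y$-nodes of constant mean degree, and $k$ groupings on each side, the limit is
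\[
k=2^{(1+o(1))\sqrt{\log_2l}},
\]
under the conditions of Proposition \ref{growing}. Above it there are pairings which no method can distinguish, even when told the $X$-groupings. Below it $C$ can be recovered, although individual $Y$-nodes cannot be reliably classified. The limit is smaller than every power of $l$.

Given the $X$-groupings, the problem is one of learning a mixture, and the closest earlier work lies there. General mixtures of $k$ discrete distributions need $2k-1$ observations per individual (Rabani et al.\ 2014; Vandermeulen and Scott 2019). For $k$ binary vectors, moments of order about $\log_2k$ suffice, and the even and odd subsets of a set are extremal; this is the theorem on null designs of Frankl and Pach (1983), and Chen and Moitra (2019) prove a related result for mixtures of subcubes. Our lower bounds use that parity example. Quantitative versions are known as population recovery (Dvir et al.\ 2012). Wigderson and Yehudayoff (2016) use repeated halving to obtain sample size $k^{O(\log k)}$, and Lovett and Zhang (2015) improve this to $k^{O(\log\log k)}$ at a fixed noise level. Polynomial bounds are known at a fixed level of noise or erasure (Moitra and Saks 2013; De et al.\ 2016; Polyanskiy et al.\ 2017), with exponents that grow rapidly as less information is retained. In a sparse network each node reveals a vanishing fraction of the coordinates. To our knowledge the constant in the exponent has not been determined in this regime, even without degree correction. Our main technical contribution, Lemma \ref{key}, determines it. This paper is organised as follows: Section \ref{limits} gives the model and the two thresholds, Section \ref{method} constructs the estimator, and Section \ref{examples} gives examples which cannot be resolved. All proofs are in the Appendix.

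\section{Co-communities and the Limits of Their Detection}\label{limits}
We first define the model, writing $n=k^{(X)}$ and $k=k^{(Y)}$. A constant $K\ge2$ is fixed throughout. We describe a $Y$-grouping by its {\em pattern} $x\in\{0,1\}^n$, where $x_p=1$ if it forms a co-community with the $p$th $X$-grouping. Up to the labelling of the $Y$-groupings, the pairing $C$ is then a set of $k$ patterns.

\begin{Definition}[Two-valued degree-corrected co-blockmodel]\label{model}
Partition $m$ $X$-nodes into groupings $g_1,\dots,g_n$ of sizes $m_p\in[m/(Kn),Km/n]$. Give these nodes weights $\pi_i\in[1/K,K]$ which average to one within each grouping. Let $\beta=\theta_{\mathrm{in}}/\theta_{\mathrm{out}}\in[1+1/K,K]$, and put $\theta_p(x)=\beta^{x_p}$. Let $C$ consist of $k$ distinct patterns, none equal to $\one=(1,\dots,1)$, such that no two rows of the matrix $(\theta_p(x))_{p\le n,\,x\in C}$ are proportional.

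Each of $l$ $Y$-nodes independently draws a pattern and a weight $(x^j,\kappa_j)$ from a common law on $C\times[1/K,K]$. This law is arbitrary, except that each pattern has probability at least $1/(Kk)$. Given these draws, the entries of the adjacency matrix are independent, with
\[
A_{ij}\sim\operatorname{Poisson}\Bigl(\frac bm\,\pi_i\kappa_j\theta_p(x^j)\Bigr),\qquad i\in g_p .
\]
\end{Definition}
\noindent
The mean $Y$-degree is of order $b$, and the expected number of edges is of order $lb$. The Poisson form is the one used for the likelihood in Bartlett (2015). We exclude $\one$ because degree correction makes it indistinguishable from the zero pattern. Some constraint on $\pi$ is needed for a similar reason. Ours is the usual normalisation, although with a two-valued connectivity it does restrict the model.

\begin{Definition}[Recovery]
The pairing is {\em recoverable} in a sequence of classes of such models if some estimator returns $C$ exactly, with probability tending to one uniformly over the class. The estimator knows $K,n,k$ and $b$. It is not told the weights, the patterns of the $Y$-nodes, or their law. If the $X$-groupings are not given, it must return these too.
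\end{Definition}

Our main result concerns growing numbers of groupings.

\begin{Proposition}\label{growing}
Let $n\to\infty$, with $n^{1/K}\le k\le n^K$, $1\le b\le n^{1-1/K}$ and $m\ge n$. Consider the models of Definition \ref{model} in which every pattern has at most $n/2$ ones. Fix $\eta\in(0,1)$, and put
\[
L=\log_2k\cdot\log_2(n/b).
\]
\begin{enumerate}
\item[(a)] If $\log_2l\le(1-\eta)L$, every estimator of $C$ has worst-case error probability at least $1/2-o(1)$, even given the $X$-groupings, $\beta$ and all the weights.
\item[(b)] If $\log_2l\ge(1+\eta)L$, the pairing is recoverable without knowledge of $\beta$, provided that the $X$-groupings are given or $m\le l^{1-1/K}$.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix A for (a), and Appendix E for (b).
\end{proof}

With fixed numbers of groupings, the question becomes how sparse the network may be. The exponent changes whenever $k$ reaches a power of two.

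\begin{Proposition}\label{fixed}
In the model of Definition \ref{model}, fix $n$ and $k\ge4$, and put $t=\lfloor\log_2k\rfloor+1$. Let $l\to\infty$, with $b\le1$ and $m\ge n$.
\begin{enumerate}
\item[(a)] If $n=t+1$ and $lb^t$ is bounded, the pairing is not recoverable, even given the $X$-groupings, $\beta$ and all the weights.
\item[(b)] For every $n$, if $lb^t\to\infty$, the pairing is recoverable given the $X$-groupings and $\beta$. The $X$-groupings need not be given if $m\le l^{1-2/t}/\log l$, and $\beta$ need not be given if $k\ge8$.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix A for (a), and Appendix E for (b).
\end{proof}
\noindent
The threshold $lb^t\asymp1$ corresponds to $l^{1-1/t}$ edges. Both lower bounds also hold for Bernoulli edges with the same means; we prove the upper bounds for Poisson edges only. In what follows, implied constants depend only on $K$ and $\eta$, and on $n$ and $k$ when these are fixed. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

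\section{Identification of Co-communities without Grouping the $Y$-nodes}\label{method}
Two patterns which differ in one coordinate give edge distributions at total variation distance $O(b/n)$, for nodes of equal weight. We therefore cannot rely on clustering the $Y$-nodes and then testing blocks. Instead we construct, for each candidate pattern, a statistic whose mean is positive only if that pattern occurs. It is a homogeneous polynomial in the edge counts, so that an unknown weight $\kappa_j$ changes its mean only by a positive factor.

\subsection{Isolating one pattern}
Put $\bar\theta(x)=n^{-1}\sum_p\theta_p(x)$ and $\phi(x)=\theta(x)/\bar\theta(x)\in\mathbb R^n$. Let $\cX$ be the set of patterns with at most $n/2$ ones.

\begin{Definition}[Isolating tensor]
A tensor $h\in(\mathbb R^n)^{\otimes J}$ {\em isolates} $x$ in a set of patterns $\cS\ni x$ if
\[
\langle h,\phi(y)^{\otimes J}\rangle=\mathbb I[y=x]\qquad\text{for all }y\in\cS .
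\]
For a noise level $R\ge1$, define
\[
\Sigma_y=\phi(y)\phi(y)^\top+RI,\qquad \|h\|^2=\max_{y\in\cX}\langle h,\Sigma_y^{\otimes J}h\rangle .
\]
\end{Definition}
\noindent
With $R=n/b$, this norm will control the variance of our statistic.

\begin{Lemma}\label{key}
Fix $\eta>0$, and let $k\ge2$ and $n^{1/K}\le R\le n$. There is an integer $J=O(\log k)$ such that, for every $\cS\subseteq\cX$ with at most $2k$ elements, each $x\in\cS$ is isolated by a tensor of order $J$ with
\[
\|h\|^2\le k^{O(1)}R^{(1+\eta)\log_2(2k)} .
\]
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}
\noindent
The usual halving argument splits the patterns by one coordinate and follows the smaller part. That part may carry very little weight, and the losses accumulate to $k^{\Theta(\log k)}$, which is enough to change the threshold. We use both parts, and take the geometric mean of the two resulting bounds. The geometric mean of their sizes is at most half the original size. The products of their weights, summed over the coordinates, are bounded below because distinct patterns must be separated somewhere.

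For fixed $k$ it is the order of the tensor which matters.

\begin{Lemma}\label{order}
Let $t=\lfloor\log_2k\rfloor+1$. In a set of at most $2k$ patterns which does not contain $\one$, every pattern is isolated by a tensor of order $t$.
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Estimating the pairing}
For now we take the $X$-groupings and $\beta$ as given. A {\em candidate set} is a set of at most $2k$ patterns, taken from $\cX$ for Proposition \ref{growing} and from $\{0,1\}^n\setminus\{\one\}$ for Proposition \ref{fixed}.

\begin{Algorithm}\label{alg}
Given an order $J$ and a number of batches $B$, put $\delta=K^{-J-1}/k$.
\begin{enumerate}
\item Give every edge one of $J$ colours, independently and uniformly. For each $Y$-node, let $U^{(a)}_p$ be its number of edges of colour $a$ into $g_p$, divided by $bm_p/(mJ)$.
\item For each candidate set $\cS$ and each $x\in\cS$, take the isolating tensor $h$ of Lemma \ref{key} or \ref{order}, and calculate $W=\langle h,U^{(1)}\otimes\dots\otimes U^{(J)}\rangle$ for every $Y$-node.
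\item Form $B$ batches of $\lfloor l/B\rfloor$ $Y$-nodes, and let $\hat w(\cS,x)$ be a median of the batch means of $W$.
\item Return a set $\hat C$ of $k$ permitted patterns such that $\{x\in\cS:\hat w(\cS,x)>\delta/2\}=\hat C$ for every candidate set $\cS\supseteq\hat C$, if there is one.
\end{enumerate}
\end{Algorithm}
\noindent
Step 3 is the standard median-of-means estimator. The search is exhaustive, and we make no claim of computational efficiency.

\subsection{Estimating the $X$-groupings}
The $X$-groupings can be found from just two edges per $Y$-node, with no condition on the rank of the connectivity matrix. The proof uses sample splitting and a low-rank approximation, in the manner of McSherry (2001).

\begin{Lemma}\label{rows}
There is a constant $K_1$, depending only on $K$, such that if
\[
l\min(1,b^2)\ge K_1n^3k^5\,m\log l,
\]
then the $X$-groupings can be recovered exactly with probability $1-O(1/l)$, without knowledge of $\beta$.
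\end{Lemma}
\begin{proof}
See Appendix D.
\end{proof}

\section{Examples}\label{examples}
All our examples take the $X$-groupings as equal in size as possible, all weights equal to one, and the $k$ patterns equally likely. We regard patterns as subsets of $\{1,\dots,n\}$.

\begin{Lemma}\label{parity}
Let $C_{\mathrm{even}}$ and $C_{\mathrm{odd}}$ consist of the even and the odd subsets of $\{1,\dots,t\}$ respectively, together with the same $k-2^{t-1}$ further patterns, none contained in $\{1,\dots,t\}$. With Poisson or Bernoulli edges, every estimator errs under one of these two pairings with probability at least
\[
\tfrac12(1-\tau)^l,\qquad\text{where }\tau=\min\{1,\,2(\beta-1)b/n\}^t .
\]
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Four groupings on each side}
With patterns as columns, the case $n=k=4$ is
\[
C_{\mathrm{even}}=\begin{pmatrix}0&1&1&0\\0&1&0&1\\0&0&1&1\\0&0&0&0\end{pmatrix},\qquad
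C_{\mathrm{odd}}=\begin{pmatrix}1&0&0&1\\0&1&0&1\\0&0&1&1\\0&0&0&0\end{pmatrix}.
\]
Each has six co-communities. If $m\asymp l^{1/4}$, Lemma \ref{rows} classifies every $X$-node correctly from $O(l^{5/8}\sqrt{\log l})$ edges. The two pairings nevertheless remain indistinguishable with $o(l^{2/3})$ edges.

\subsection{Few co-communities}
Bartlett (2015) expects the number $T$ of co-communities to be much smaller than $nk$, and takes $T=\sqrt{nk}$ by default. Sparsity of this order does not move the threshold. Let $n=k\to\infty$ and $t=\lfloor\log_2(k/\log k)\rfloor$. Take a cycle on $k-2^{t-1}$ vertices and add $2^{t-1}$ disjoint chords. Label its $k$ edges by the $X$-groupings, so that $1,\dots,t$ label chords. As the further patterns in Lemma \ref{parity}, use the set of edges at each vertex.

These patterns are distinct, and each contains a label greater than $t$. Of any two edges, each has an endpoint not on the other, so no two rows are proportional. Both pairings have $T\le2k+t2^{t-1}\le3k$. Since $t\sim\log_2k$, we have $l\tau\to0$ under the conditions of Proposition \ref{growing}(a).

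\subsection{The network histogram resolution}
For fixed smoothness and anisotropy, Proposition 2 of Bartlett (2015) selects $n\asymp k\asymp(lb)^{1/4}$. Suppose that $m\ge n$ and $1\le b=o(l^{1/3})$, so that $b/n\to0$. The pairings built in Appendix A have $t=\lfloor\log_2k\rfloor\gtrsim\log l$, and hence $l\tau\to0$. This does not conflict with the use of those numbers of groupings for approximating a smooth graphon. It shows that, at this resolution and these degrees, no procedure can be guaranteed to identify the co-communities.

\section{Conclusion}
We have found the worst-case threshold for identifying the pairing in a two-valued degree-corrected co-blockmodel, with the sharp constant in the exponent for growing numbers of groupings and the sharp order for fixed numbers. The two sides enter differently: the information is carried by $Y$-nodes which meet about $\log_2k^{(Y)}$ specified $X$-groupings, and each of these meetings has probability of order $b/k^{(X)}$. Unknown bounded degree parameters on the $Y$-side leave both thresholds unchanged. Particular pairings may be much easier than the worst case. It would be of interest to find the threshold for a random pairing, and to know whether the limit in Proposition \ref{growing} can be reached in polynomial time.

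\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bartlett, T.~E. 2015. Co-modularity and detection of co-communities. arXiv:1511.05611.
\item Chen, S. and A.~Moitra 2019. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In {\em Proceedings of STOC}.
\item De, A., M.~Saks, and S.~Tang 2016. Noisy population recovery in polynomial time. In {\em Proceedings of FOCS}.
\item Dvir, Z., A.~Rao, A.~Wigderson, and A.~Yehudayoff 2012. Restriction access. In {\em Proceedings of ITCS}.
\item Florescu, L. and W.~Perkins 2016. Spectral thresholds in the bipartite stochastic block model. In {\em Proceedings of COLT}.
\item Frankl, P. and J.~Pach 1983. On the number of sets in a null $t$-design. {\em European Journal of Combinatorics} 4, 21--23.
\item Karrer, B. and M.~E.~J. Newman 2011. Stochastic blockmodels and community structure in networks. {\em Physical Review E} 83, 016107.
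\item Lovett, S. and J.~Zhang 2015. Improved noisy population recovery, and reverse Bonami--Beckner inequality for sparse functions. In {\em Proceedings of STOC}.
\item McSherry, F. 2001. Spectral partitioning of random graphs. In {\em Proceedings of FOCS}.
\item Moitra, A. and M.~Saks 2013. A polynomial time algorithm for lossy population recovery. In {\em Proceedings of FOCS}.
\item Ndaoud, M., S.~Sigalla, and A.~B. Tsybakov 2022. Improved clustering algorithms for the bipartite stochastic block model. {\em IEEE Transactions on Information Theory} 68.
\item Polyanskiy, Y., A.~T. Suresh, and Y.~Wu 2017. Sample complexity of population recovery. In {\em Proceedings of COLT}.
\item Qing, H. 2026. Exact community recovery in bipartite networks. arXiv:2609.12445.
\item Rabani, Y., L.~J. Schulman, and C.~Swamy 2014. Learning mixtures of arbitrary distributions over large discrete domains. In {\em Proceedings of ITCS}.
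\item Rohe, K., T.~Qin, and B.~Yu 2012. Co-clustering for directed graphs: the stochastic co-blockmodel and spectral algorithm Di-Sim. arXiv:1204.2296.
\item Tropp, J.~A. 2012. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics} 12, 389--434.
\item Vandermeulen, R.~A. and C.~D. Scott 2019. An operator theoretic approach to nonparametric mixture models. {\em The Annals of Statistics} 47.
\item Wigderson, A. and A.~Yehudayoff 2016. Population recovery and partial identification. {\em Machine Learning} 102, 29--56.
\item Zhou, Z. and A.~A. Amini 2020. Optimal bipartite network clustering. {\em Journal of Machine Learning Research} 21.
\end{list}}

\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma \ref{parity} and of the lower bounds}
Let $P_{p,0}$ and $P_{p,1}$ be the laws of the edges from one $Y$-node into $g_p$, when $x_p=0$ and $x_p=1$ respectively. Coupling entry by entry shows that their total variation distance is at most $m_p(\beta-1)b/m\le2(\beta-1)b/n$. When we subtract the laws of a column of $A$ under the two pairings, the shared patterns cancel, leaving
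\[
\frac1k\sum_{x\subseteq\{1,\dots,t\}}(-1)^{\sum_px_p}\bigotimes_{p\le n}P_{p,x_p}
=\frac1k\bigotimes_{p\le t}(P_{p,0}-P_{p,1})\otimes\bigotimes_{p>t}P_{p,0}.
\]
The total variation distance between these laws is therefore at most $2^{t-1}\tau/k\le\tau$. The columns are independent, so the two networks can be coupled to agree with probability at least $(1-\tau)^l$. On that event any estimator is wrong about one of them. This proves Lemma \ref{parity}.

To apply it, note that rows $p$ and $p'$ are proportional exactly when $x_p-x_{p'}$ is constant on $C$.

For Proposition \ref{growing}(a), take $t=\lfloor\log_2k\rfloor$, which is less than $\lfloor n/2\rfloor$ for large $n$. Choose the $k-2^{t-1}\ge k/2$ further patterns as independent uniform subsets of size $\lfloor n/2\rfloor$. They are distinct with probability $1-o(1)$, because $k\le n^K$. For $p\ne p'$, each has $x_p-x_{p'}=1$ with probability at least $1/4$. With probability at least $1-n^2(3/4)^{k/2}=1-o(1)$, both values $\pm1$ therefore occur for every pair of rows. Hence a valid choice exists. For this choice,
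\[
\log_2(l\tau)\le(1-\eta)L-(1-o(1))L\longrightarrow-\infty ,
\]
and so $(1-\tau)^l\to1$.

For Proposition \ref{fixed}(a), we have $t\ge3$ and $0\le k-2^{t-1}<2^{t-1}$. Choose the further patterns among the $2^t-1$ patterns other than $\one$ which contain $t+1$. Any two of the first $t$ coordinates take all four combinations of values on each parity class, and coordinate $t+1$ is zero there. Hence no two rows are proportional. If $lb^t$ is bounded then $\tau=O(1/l)$, and $(1-\tau)^l$ is bounded away from zero. \qed

\subsection*{Appendix B: Proof of Lemma \ref{key}}
Choose $\alpha>0$ with $17\alpha\le2^{-3K}$ and $(1/2+8\alpha)^{1+\eta}\le1/2$. Define $\Lambda$ by $(1/2+8\alpha)^{-\Lambda}=R$. Then
\begin{equation}\label{Lam}
\log_2R\le\Lambda\le(1+\eta)\log_2R,\qquad(17\alpha)^{-\Lambda}\ge R^{3K}\ge n^3 .
\end{equation}
For $f:\cX\to\mathbb R$ and $r\ge0$, define
\[
F_rf=\sum_xf(x)\phi(x)^{\otimes r},\qquad D_r(f)=\max_{\|h\|\le1}\langle h,F_rf\rangle^2 .
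\]
In particular $D_0(f)=(\sum_xf(x))^2$. We shall find $c_0>0$, depending only on $K$, such that
\begin{equation}\label{claim}
D_r(f)\ge c_0^r\,s^{-\Lambda}\|f\|_1^2
\quad\text{whenever $f$ has $s$ support points and }1\le s\le(1-\alpha)^{-r}.
\end{equation}
This implies the lemma. Take $J=\lceil\alpha^{-1}\log(2k)\rceil$, so that $2k\le(1-\alpha)^{-J}$. For $f$ supported on $\cS$, equation (\ref{claim}) gives $f(x)^2\le c_0^{-J}(2k)^\Lambda D_J(f)$. Thus $F_Jf\mapsto f(x)$ is a well-defined linear functional, bounded with respect to the dual of $\|\cdot\|$. By the Hahn--Banach theorem it is represented by a tensor $h$ with $\|h\|^2\le c_0^{-J}(2k)^\Lambda$. This tensor isolates $x$, and (\ref{Lam}) gives the stated bound.

\subsubsection*{A recursion}
Let $v_1,\dots,v_N\in\mathbb R^n$ satisfy $(v_a^\top\Sigma_yv_{a'})_{a,a'}\preceq GI$ for all $y\in\cX$, and put $f_a(x)=f(x)\langle v_a,\phi(x)\rangle$. Then
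\begin{equation}\label{rec}
D_r(f)\ge\frac1G\sum_aD_{r-1}(f_a).
\end{equation}
To see this, choose $h_a$ with $\|h_a\|^2=\langle h_a,F_{r-1}f_a\rangle=D_{r-1}(f_a)$, and let $h=\sum_av_a\otimes h_a$. Then $\langle h,F_rf\rangle=\sum_aD_{r-1}(f_a)$. Since the Gram matrix of the $h_a$ is positive semidefinite,
\[
\langle h,\Sigma_y^{\otimes r}h\rangle
=\sum_{a,a'}(v_a^\top\Sigma_yv_{a'})\langle h_a,\Sigma_y^{\otimes(r-1)}h_{a'}\rangle
\le G\sum_aD_{r-1}(f_a),
\]
which proves (\ref{rec}). The single vector $v=\one/n$ has $\langle v,\phi(x)\rangle=1$ and $G=1+R/n\le2$. Hence $D_r(f)\ge2^{-r}D_0(f)$.

\subsubsection*{The induction}
We prove (\ref{claim}) by induction on $r$; it is immediate for $r=0$. Let $r\ge1$ and $\|f\|_1=1$, and regard $|f|$ as a probability distribution, which we call mass. If $|\sum_xf(x)|\ge1/2$, then $D_r(f)\ge2^{-r-2}\ge8^{-r}$, which suffices if $c_0\le1/8$. Otherwise two independent draws $x,y$ from $|f|$ have opposite signs with probability $(1-D_0(f))/2\ge3/8$. We may therefore assume that
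\begin{equation}\label{differ}
\Prob_{|f|}(x\ne y)\ge3/8 .
\end{equation}

A pair $e=(p,p')$ of distinct coordinates divides the support into three {\em classes}, according to the value of $x_p-x_{p'}\in\{-1,0,1\}$. It {\em separates} two points if they lie in different classes. For $c\in\{-1,0,1\}$, let $v$ have entry $1$ at $p$, entry $-\beta^c$ at $p'$, and zeros elsewhere. Then
\[
\langle v,\phi(x)\rangle=\phi_{p'}(x)\bigl(\beta^{x_p-x_{p'}}-\beta^c\bigr)
\]
vanishes on class $c$ and has absolute value $\asymp1$ elsewhere. We say that $v$ {\em deletes} this class. For at most $R$ disjoint pairs, with one such vector for each, the vectors are orthogonal and we may take $G=O(R)$.

Suppose that the deletion chosen for $e$ leaves $s_e$ points, of total mass $u_e$, and that $1\le s_e\le(1-\alpha)s$. By (\ref{rec}) and the induction hypothesis,
\[
D_r(f)\ge\frac{c_1c_0^{r-1}}R\sum_eu_e^2s_e^{-\Lambda},
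\]
where $c_1>0$ depends only on $K$. Set $c_0=\min(1/8,2^{-12}c_1)$. It is now enough to find such pairs and deletions with
\begin{equation}\label{goal}
\sum_eu_e^2s_e^{-\Lambda}\ge2^{-12}Rs^{-\Lambda}.
\end{equation}
Call a pair {\em mixed} if two of its classes each contain at least $\alpha s$ points.

\paragraph{Case 1: there are at least $R/8$ disjoint mixed pairs.}
Use $\lceil R/8\rceil\le R$ of them. For each, take two classes with at least $\alpha s$ points and delete the one of smaller mass. Then $s_e\le(1-\alpha)s$ and $u_e\ge1/2$, which gives (\ref{goal}).

\paragraph{Case 2: some deletion leaves at most $17\alpha s$ points and mass at least $1/(64n)$.}
Use this deletion alone. By (\ref{Lam}), $u_e^2s_e^{-\Lambda}\ge2^{-12}ns^{-\Lambda}$, and (\ref{goal}) follows because $n\ge R$.

\paragraph{Case 3: neither of these holds.}
Let $\sigma_e$ be the probability that $e$ separates two independent draws from $|f|$. Since Case 2 fails,
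\begin{equation}\label{light}
\sigma_e<\frac1{32n}\quad\text{if some deletion for $e$ leaves at most $17\alpha s$ points.}
\end{equation}
Let $\mathcal N$ be the set of coordinates covered by a maximal family of disjoint mixed pairs, and let $\mathcal O$ be its complement. Since Case 1 fails, $\mathcal N$ has fewer than $R/4\le n/4$ elements. No pair within $\mathcal O$ is mixed, so each such pair has fewer than $2\alpha s$ points outside its most populous class.

Suppose that $x,y\in\cX$ differ at $p\in\mathcal O$, say with $x_p=1$ and $y_p=0$. There are at least $n/4$ coordinates $p'\in\mathcal O$ with $x_{p'}=0$, and for each of them $(p,p')$ separates $x$ and $y$. For any law of $x$ and $y$, therefore,
\begin{equation}\label{spread}
\Prob(x_p\ne y_p)\le\frac4n\sum_{p'\in\mathcal O\setminus\{p\}}\Prob\bigl((p,p')\text{ separates }x,y\bigr),\qquad p\in\mathcal O .
\end{equation}
We use this twice. For independent uniform draws from the support, each summand is at most $4\alpha$. If a fraction $q\le1/2$ of the support takes the less common value at $p$, then $q\le2q(1-q)\le16\alpha$. Thus each coordinate in $\mathcal O$ takes its less common value on at most $16\alpha s$ points. For independent draws from $|f|$, equations (\ref{light}) and (\ref{spread}) give $\Prob(x_p\ne y_p)\le1/(8n)$ for $p\in\mathcal O$. By (\ref{differ}), with probability at least $1/4$ these draws agree on all of $\mathcal O$ and differ somewhere in $\mathcal N$.

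Now pair each $p\in\mathcal N$ with its own $p'\in\mathcal O$. On the event just described, one of these pairs separates the draws, so $\sum_e\sigma_e\ge1/4$. Discard the pairs with $\sigma_e<1/(32n)$. Those remaining have $\sum_e\sigma_e\ge1/8$.

Fix a remaining pair. One of its classes can occur only when $x_{p'}$ takes its less common value, and so has at most $16\alpha s$ points. Deleting one or the other of the two other classes leaves $s'$ or $s''$ points, of mass $u'$ or $u''$, and
\[
s'+s''\le(1+16\alpha)s .
\]
By (\ref{light}) both $s'$ and $s''$ exceed $17\alpha s$. Both are therefore less than $(1-\alpha)s$, and either deletion is permitted. If the three classes have masses $w_0,w_1,w_2$, with the rare class last, then
\[
u'u''=(w_1+w_2)(w_0+w_2)\ge w_0w_1+w_0w_2+w_1w_2=\sigma_e/2 .
\]
Choose the deletion which contributes more to (\ref{goal}). Its contribution is at least the geometric mean of the two, which is
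\[
u'u''(s's'')^{-\Lambda/2}\ge\frac{\sigma_e}2\bigl((1/2+8\alpha)s\bigr)^{-\Lambda}=\frac{\sigma_e}2Rs^{-\Lambda}.
\]
The sum over the remaining pairs is at least $Rs^{-\Lambda}/16$. This proves (\ref{goal}), and hence the lemma. \qed

\subsection*{Appendix C: Proof of Lemma \ref{order}}
We need the bound of Frankl and Pach (1983), together with a property of its case of equality. {\em A non-zero function $f$ on $\{0,1\}^n$ which is orthogonal to all polynomials of degree at most $t$ has at least $2^{t+1}$ support points. If it has exactly this many, $|f|$ is constant on the support.}

Both statements are clear for $t=0$. For $t\ge1$, any coordinate which is not constant on the support splits $f$ into two non-zero parts, each orthogonal to the polynomials of degree at most $t-1$. The bound follows by induction. In the case of equality, $|f|$ is constant on each part, for every such coordinate. If $|f|$ took two values, all these coordinates would induce the same split. The support would then have only two points, which contradicts the bound.

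It suffices to show that the tensors $\theta(x)^{\otimes t}$, for $x$ in the given set, are linearly independent. Suppose that $\sum_xf(x)\theta(x)^{\otimes t}=0$, where $f\ne0$, $f(\one)=0$, and $f$ has at most $2k\le2^{t+1}-2$ support points. The function $g$ with $g(\one)=\beta^{-t}$, $g(\mathbf 0)=-1$ and zeros elsewhere satisfies the same tensor relation, and has non-zero sum. Choose $c$ so that $\tilde f=f-cg$ has sum zero. Then $\tilde f\ne0$, since either $c=0$ or $\tilde f(\one)\ne0$.

We claim that $\tilde f$ is orthogonal to $\theta^S=\prod_{p\in S}\theta_p$ for every set $S$ of $d\le t$ coordinates. This holds for $d=0$. Otherwise take $p\in S$ and $r=t-d+1$. The product $\theta^{S\setminus\{p\}}\theta_p^r$ is homogeneous of degree $t$, and so is orthogonal to $\tilde f$. As $\theta_p\in\{1,\beta\}$, we can write $\theta_p^r=u\theta_p+u'$ with $u=(\beta^r-1)/(\beta-1)\ne0$. The claim follows by induction on $d$.

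These products span the polynomials of degree at most $t$ on the cube, so $\tilde f$ has at least $2^{t+1}$ support points. It has at most two more than $f$. Equality must therefore hold, with $c\ne0$ and $f(\mathbf 0)=0$. But then $|\tilde f(\mathbf 0)|=|c|$ and $|\tilde f(\one)|=\beta^{-t}|c|$ are different, which is a contradiction. \qed

\subsection*{Appendix D: Proof of Lemma \ref{rows}}
Given its pattern and weight, a $Y$-node has at least two edges with probability $\asymp\min(1,b^2)$. From each such node choose an ordered pair of distinct edges at random, and record their endpoints $(I,I')$. Given the pattern $x$, these endpoints are independent, with probabilities proportional to $\pi_i\theta_p(x)$ for $i\in g_p$. The recorded pairs are thus independent, with law $M/m^2$, where
\[
M_{ii'}=\pi_i\pi_{i'}\sum_{x\in C}\omega_x\theta_p(x)\theta_{p'}(x)\quad(i\in g_p,\ i'\in g_{p'}),
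\qquad\omega_x\gtrsim1/k,\quad\sum_x\omega_x\asymp1 .
\]
The matrix $M$ is positive semidefinite, of rank at most $k$, with entries $\asymp1$. Each of the events below has probability $1-O(1/l)$ when $K_1$ is large. By Chernoff's bound we can form two samples of $N\asymp l\min(1,b^2)$ pairs. Put $\zeta=(m\log l/N)^{1/2}\le1$.

Let $M_0$ be $m^2$ times the empirical law of the first sample. It is an average of $N$ independent matrices of norm $m^2$, whose two second-moment matrices have norm $O(m^3)$. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) gives
\[
\|M_0-M\|_{\mathrm{op}}\lesssim(m^3\log l/N)^{1/2}+m^2\log l/N\lesssim m\zeta .
\]
Take a best approximation to $M_0$ of rank at most $k$, and clip its entries to a known bounded interval containing those of $M$. The result $\hat M$ satisfies $\|\hat M-M\|_F\lesssim\sqrt k\,m\zeta$.

For $i\in g_p$, the law of $I'$ given $I=i$ is a vector $\mu_p$ which depends only on $p$, and $|\mu_p|\lesssim m^{-1/2}$. In the second sample, each $i$ occurs as $I$ at least a constant times $N/m$ times. Let $y_i$ be the average of row $I'$ of $\hat M$ over these occurrences. By Hoeffding's inequality and a union bound, all entries of all the vectors $y_i-\hat M^\top\mu_p$ are $O(\zeta)$. Hence
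\begin{equation}\label{within}
|y_i-M\mu_p|\lesssim\sqrt{km}\,\zeta\qquad\text{for all $p$ and all }i\in g_p .
\end{equation}

It remains to separate the centres. We have $\mu_p=Mv_p$, where $v_p=\one_{g_p}/(\one^\top M\one_{g_p})$. For $p\ne p'$, put $v=v_p-v_{p'}$. Then $|v|^2\asymp n/m^3$ and
\[
v^\top Mv=\sum_{x\in C}\omega_x\bigl(a_p\theta_p(x)-a_{p'}\theta_{p'}(x)\bigr)^2,\qquad\text{with }a_p,a_{p'}\asymp1/m .
\]
The ratio $\theta_p/\theta_{p'}$ takes at least two of the values $\beta^{-1},1,\beta$ on $C$, so $v^\top Mv\gtrsim1/(km^2)$. Jensen's inequality, applied to the eigenvalues of $M$, now gives
\begin{equation}\label{between}
|M\mu_p-M\mu_{p'}|=|M^2v|\ge\Bigl(\frac{v^\top Mv}{|v|^2}\Bigr)^2|v|\gtrsim\sqrt m\,n^{-3/2}k^{-2}.
\end{equation}
For large $K_1$, the bound in (\ref{within}) is less than a quarter of that in (\ref{between}). Thresholding the distances $|y_i-y_{i'}|$ at half the latter bound recovers the groupings. \qed

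\subsection*{Appendix E: Proof of the upper bounds}
\subsubsection*{Known $X$-groupings and known $\beta$}
Put $R=n/b$. Given the pattern $y$ and weight $\kappa$ of a $Y$-node, the coloured counts in Algorithm \ref{alg} are independent Poisson variables. Since $\sum_{i\in g_p}\pi_i=m_p$, conditionally on $(y,\kappa)$ we have
\[
\E U^{(a)}=\kappa\bar\theta(y)\phi(y),\qquad \E\,U^{(a)}U^{(a)\top}\preceq K_2J\,\Sigma_y ,
\]
where $K_2$ depends only on $K$. If $\cS\supseteq C$ and $h$ isolates $x$ in $\cS$, then
\[
\E W=\E\bigl[(\kappa\bar\theta(y))^J\,\mathbb I[y=x]\bigr].
\]
This is zero for $x\notin C$, and at least $\delta$ for $x\in C$.

Suppose that $|\hat w(\cS,x)-\E W|\le\delta/4$ for all candidate sets $\cS\supseteq C$ and all $x\in\cS$. Then $C$ meets the requirement of step 4. Any $\hat C$ which meets it equals $C$, as we see by taking $\cS=C\cup\hat C$. We show that this accuracy holds with probability tending to one.

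For Proposition \ref{growing}(b), apply Lemma \ref{key} with $\eta/2$. Here $\log R\asymp\log n\asymp\log k$, so $L\asymp(\log k)^2$ and $\log k=O(\sqrt{\log l})$. Consequently $n$, $k$, $1/\delta$ and $(K_2J)^J$ are all $l^{o(1)}$, while
\[
\log_2\|h\|^2\le(1+\eta/2+o(1))L .
\]
There is therefore a constant $c>0$ such that, for large $l$,
\[
\|h\|^2\le l^{1-2c},\qquad \E W^2\le(K_2J)^J\|h\|^2\le l^{1-c}.
\]
Take $B=\lceil16nk+8\log l\rceil=l^{o(1)}$. By Chebyshev's inequality, each batch mean is within $\delta/4$ of $\E W$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-B/8}$. There are at most $2^{2nk}$ choices of $(\cS,x)$, so the total failure probability is at most $1/l$.

For Proposition \ref{fixed}(b), take $J=t$ and $B=1$, and use the tensors of least Euclidean norm in Lemma \ref{order}. There are finitely many. They depend continuously on $\beta$, by the linear independence proved in Appendix C, and so are uniformly bounded. Since $\Sigma_y\preceq O(1/b)I$, each $\hat w(\cS,x)$ has variance $O(1/(lb^t))\to0$, while $\delta$ is fixed. Chebyshev's inequality completes this case.

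\subsubsection*{Unknown $\beta$}
Reserve half of the $Y$-nodes, and apply step 1 of Algorithm \ref{alg} to them with four colours. Put $V_a=U_1^{(a)}-U_2^{(a)}$. Then
\[
\E\,V_1V_2V_3V_4=(\beta-1)^4\omega,\qquad
\E\,V_1V_2U_1^{(3)}U_2^{(4)}=\beta(\beta-1)^2\omega,
\]
where $\omega=\E[\kappa^4\,\mathbb I[y_1\ne y_2]]\gtrsim1/k$, because the first two rows differ. Both statistics have variance $O(R^4)$. The ratio of their means is $(\beta-1)^2/\beta$, whose derivative is bounded away from zero on $[1+1/K,K]$. Inverting the ratio of the sample means, with truncation to this interval, gives
\[
\hat\beta-\beta=O_P(kR^2/\sqrt l).
\]
Run Algorithm \ref{alg} on the other half, with the tensors, $\hat\phi$ and $\hat\Sigma_y$ calculated from $\hat\beta$.

In Proposition \ref{fixed} with $k\ge8$, we have $t\ge4$, so $\hat\beta-\beta=O_P((lb^4)^{-1/2})\to0$. The tensors are bounded, so the means of $W$ change by $o_P(1)$ and the variance bound still holds.

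In Proposition \ref{growing}, the differences $\Delta=\phi(y)-\hat\phi(y)$ satisfy $|\Delta|\le l^{-1/2+o(1)}$ for all $y$, with probability tending to one. Then $\Sigma_y\preceq3\hat\Sigma_y$, which costs only a factor $3^J=l^{o(1)}$ in the variance. For $S\subseteq\{1,\dots,J\}$, let $h_S$ be the contraction of $h$ with $\hat\phi(y)$ in the positions outside $S$. Expanding the tensor power gives $\langle h,\hat\Sigma_y^{\otimes J}h\rangle=\sum_SR^{\#S}|h_S|^2$. By the Cauchy--Schwarz inequality,
\[
\bigl|\langle h,\phi(y)^{\otimes J}-\hat\phi(y)^{\otimes J}\rangle\bigr|
\le\sum_{S\ne\emptyset}|h_S|\,|\Delta|^{\#S}
\le\|h\|\bigl((1+|\Delta|^2/R)^J-1\bigr)^{1/2}\le l^{-c+o(1)} .
\]
Since $(\kappa\bar\theta(y))^J\le K^{2J}=l^{o(1)}$, the means of $W$ change by $o(\delta)$. In both cases the threshold $\delta/2$ therefore still gives the correct decisions.

\subsubsection*{Unknown $X$-groupings}
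In Proposition \ref{growing}(b), we have $b\ge1$ and $nk=l^{o(1)}$, so Lemma \ref{rows} applies when $m\le l^{1-1/K}$. In Proposition \ref{fixed}(b), we have $lb^2=l^{1-2/t}(lb^t)^{2/t}$, so it applies when $m\le l^{1-2/t}/\log l$. Label both the true and the estimated groupings in order of their smallest nodes. With probability $1-O(1/l)$ they coincide, and the estimator based on the estimated groupings then equals the one already analysed. \qed

\end{document}
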